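# Newton-Kantorovich and Smale Type Convergence Theorems for a Deformed Newton Method under Weaker Differentiability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilocal convergence theorem is proved for the deformed (midpoint) Newton method in Banach spaces. The operator is a sum of two parts: one satisfies the second-derivative condition of Lin, Zhao, Šmarda, Khan and Wu, and the other satisfies only Wang's condition on the first derivative. The criterion is expressed through scalar sequences, and the theorem of Lin et al. is recovered when the second part vanishes. Convergence follows for Kantorovich parameter $h\le0.495$ when the first derivative is Lipschitz, and for $\gamma\eta\le0.17$ under the $\gamma$-condition. In Hilbert spaces, a Lipschitz first derivative and the optimal condition $h\le1/2$ suffice. An example shows that this last statement fails in general Banach spaces.

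## 1. Introduction

Let $X,Y$ be Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$ be continuously Fréchet differentiable. We are concerned with computing a solution $x^*$ of

$$F(x)=0.\tag{1}$$

The standard tool is Newton's method,

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{2}$$

Write $S(x,r)$ for the open ball with center $x$ and radius $r$. Kantorovich's theorem [1] assumes that, for some $K,\eta>0$,

$$\begin{gathered}\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \overline{S(x_0,2\eta)}\subset\Omega,\\ \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|\quad(x,y\in\Omega).\end{gathered}\tag{3}$$

If $h=K\eta\le1/2$, then (2) converges, with error at most $2\eta\,2^{-n}(2h)^{2^n-1}$. Wang [2] unified this theorem with Smale's theory by replacing $K$ with a function $L$. Ling and Liang [3] carried Wang's condition over to the two-step Newton method with a frozen derivative.

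The deformed Newton method, or midpoint method, is

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad m_n=\frac{x_n+y_n}2,\qquad x_{n+1}=x_n-F'(m_n)^{-1}F(x_n).\tag{4}$$

It goes back to Traub [4] (see also [5]) and has order three at regular zeros of smooth operators. Chen and Argyros [6] studied it in Banach spaces. Ezquerro, Hernández and Salanova [7, 8] used recurrence relations and relaxed the differentiability assumptions, and Argyros and Khattri [9] refined the majorizing sequences for twice differentiable operators. Zhao and Wu [10] obtained a Smale type theorem. The closest work to ours is Theorem 5 of Lin, Zhao, Šmarda, Khan and Wu [11]. It reaches the existence threshold of its majorant function, but that function must dominate the variation of $F''$, although $F''$ does not occur in (4).

We determine how far this requirement can be removed.

* Theorem 5 below contains [11, Theorem 5] and allows any part of $F$ to satisfy only a first-derivative condition, subject to a scalar test. In every Banach space it gives convergence under (3) for $h\le0.495$, and under the $\gamma$-condition, with no third derivative, for $\gamma\eta\le0.17$. These constants are within one percent of the existence thresholds $1/2$ and $3-2\sqrt2$.
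* If $X$ is a Hilbert space, then (3) and $h\le1/2$ suffice, and Kantorovich's error bound holds with $3^{-n}$ in place of $2^{-n}$ (Theorem 10).
* In $\mathbb R^{63}$ with the $\ell^1$ norm, (4) can break down under (3) with $h<1/2$ (Example 3). So the best constant for all Banach spaces lies in $[0.495,\,0.5)$. We do not determine its exact value.

To our knowledge these results are new.

## 2. Main Results

Let $L_1,L_2$ be continuous, nonnegative and nondecreasing on $[0,\alpha]$, with $L_1$ convex. Assume that $L=L_1+L_2$ is positive on $(0,\alpha]$ and that $\int_0^\alpha L(u)\,du=1$. As in [2, 11], put

$$g(t)=\eta-t+\int_0^t(t-u)L(u)\,du,\qquad \beta=\int_0^\alpha uL(u)\,du,$$

and write $\sigma(t)=-g'(t)=\int_t^\alpha L(u)\,du$. We assume $0<\eta\le\beta$. Since $g(\alpha)=\eta-\beta$, the function $g$ has exactly one zero $r_1$ in $(0,\alpha]$.

Starting from $t_0=0$, define

$$\begin{gathered}s_n=t_n+\frac{g(t_n)}{\sigma(t_n)},\qquad a_n=\frac{s_n-t_n}2,\qquad \mu_n=t_n+a_n,\\ t_{n+1}=\mu_n+\frac1{\sigma(\mu_n)}\Big(g(\mu_n)+\int_0^{a_n}uL_1(t_n+u)\,du\Big).\end{gathered}\tag{5}$$

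These numbers will majorize an auxiliary sequence in $X$. Its distance from $x_n$ will be bounded by numbers $E_n$. Let $Q(t,e,b)=\int_0^e(b+u)L(t+u)\,du$, let $E_0=0$, and set

$$\begin{aligned}D_n&=\frac{Q(t_n,E_n,2a_n)}{\sigma(t_n+E_n)},\qquad \varepsilon_n=\frac{E_n+D_n}2,\\ \lambda_n(\tau)&=(1-\tau)(t_n+E_n)+\tau(\mu_n+\varepsilon_n),\\ P_n&=\int_0^1\tau\big[(a_n+\varepsilon_n)^2L(\lambda_n(\tau))-a_n^2L_1(t_n+\tau a_n)\big]\,d\tau,\\ E_{n+1}&=\frac{Q(\mu_n,\varepsilon_n,t_{n+1}-\mu_n)+P_n}{\sigma(\mu_n+\varepsilon_n)}.\end{aligned}\tag{6}$$

We call $\eta$ *admissible* if all the numbers $t_n+E_n$ and $\mu_n+\varepsilon_n$ are less than $\alpha$ and $E_n\to0$. In that case $r$ denotes the supremum of these numbers.

**Lemma 1.** *We have $t_n<s_n<t_{n+1}<r_1$ and $t_n\to r_1$. Moreover,*

$$\sigma(\mu_n)(t_{n+1}-s_n)=\int_0^{a_n}\big[2a_nL(t_n+u)-uL_2(t_n+u)\big]\,du,\tag{7}$$

$$g(t_{n+1})=\int_{\mu_n}^{t_{n+1}}(t_{n+1}-u)L(u)\,du-\int_0^{a_n}uL_1(t_n+u)\,du.\tag{8}$$

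*Proof.* Let $t_n<r_1$. Strict convexity of $g$ gives $t_n<s_n<r_1$. By Taylor's formula,

$$g(t_n)=g(\mu_n)+a_n\sigma(\mu_n)+\int_0^{a_n}uL(t_n+u)\,du.\tag{9}$$

Together with (5) and $g(t_n)=2a_n\sigma(t_n)$, this yields (7). Hence $t_{n+1}>s_n$. For $s_n<w\le\min\{t_{n+1},\alpha\}$, expansion at $\mu_n$ and (5) give

$$g(w)\ge\int_{\mu_n}^w(w-u)L(u)\,du-\int_0^{a_n}uL_1(t_n+u)\,du\ge\frac{L(\mu_n)}2\big[(w-\mu_n)^2-a_n^2\big]>0.$$

Thus $t_{n+1}<r_1$. At $w=t_{n+1}$ the first inequality is an equality, which is (8). Finally, $t_{n+1}-t_n\ge g(t_n)$, so the limit of $t_n$ is $r_1$. □

The next lemma gives a finite test for admissibility. Put $d_n=r_1-t_n+E_n$.

**Lemma 2.** *(i) If $L_2=0$, then every $\eta\in(0,\beta]$ is admissible, $E_n=0$, $r=r_1$, and $t_{n+1}=t_n-g(t_n)/g'(\mu_n)$.*

*(ii) Suppose that $t_n+E_n<\alpha$ and $\mu_n+\varepsilon_n<\alpha$ for $n<N$, and that*

$$d_N\le\frac{\alpha-r_1}2.\tag{10}$$

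*Then $\eta$ is admissible, and for $n\ge N$,*

$$\max\{t_n+E_n,\ \mu_n+\varepsilon_n\}\le\frac{\alpha+r_1}2,\qquad d_{n+1}\le\frac{9d_n^2}{8(\alpha-r_1)}.$$

*Proof.* Part (i) follows from (6) by induction and from (9).

For (ii), put $\bar r=(\alpha+r_1)/2$ and $c=2/(\alpha-r_1)$. Since $\sigma(\bar r)\ge L(\bar r)/c$, we have $L(u)\le c\,\sigma(v)$ for all $u,v\in[0,\bar r]$. In particular,

$$r_1-t-\frac{g(t)}{\sigma(t)}=\frac1{\sigma(t)}\int_t^{r_1}(r_1-u)L(u)\,du\le\frac c2(r_1-t)^2\qquad(0\le t<r_1).\tag{11}$$

Assume $cd_n\le1$. Then $t_n+E_n\le\bar r$ and $D_n\le c[(r_1-t_n)E_n+E_n^2/2]$. By (11),

$$r_1-s_n+D_n\le cd_n^2/2\le d_n/2.$$

It follows that $a_n+\varepsilon_n\le r_1-\mu_n+\varepsilon_n\le3d_n/4$, and so $\mu_n+\varepsilon_n\le\bar r$. Using (5), (6) and (11) at $t=\mu_n$, we obtain

$$d_{n+1}\le\frac c2\big[(r_1-\mu_n+\varepsilon_n)^2+(a_n+\varepsilon_n)^2\big]\le\frac9{16}cd_n^2\le\frac9{16}d_n.$$

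The claim follows by induction. □

We now state the conditions on the operator. Let $F'(x_0)$ be invertible and let $F=F_1+F_2$, where $F_1$ is twice Fréchet differentiable. Put $H=F'(x_0)^{-1}F$, $H_i=F'(x_0)^{-1}F_i$ and $\rho(x)=\|x-x_0\|$. Assume that

$$\begin{gathered}\|H(x_0)\|\le\eta,\qquad\|H_1''(x_0)\|\le L_1(0),\\ \|H_1''(y)-H_1''(x)\|\le L_1(\rho(x)+\|y-x\|)-L_1(\rho(x)),\\ \|H_2'(y)-H_2'(x)\|\le\int_{\rho(x)}^{\rho(x)+\|y-x\|}L_2(u)\,du\end{gathered}\tag{12}$$

for $x,y\in\Omega$ with $\rho(x)+\|y-x\|<\alpha$. The case $F_2=0$, $L_2=0$ is the condition of [11]. The case $F_1=0$, $L_1=0$ is that of [2].

Write

$$T_x(w)=H(x)+H'(x)(w-x),\qquad R(x,k)=H(x+k)-T_x(x+k),$$

$$B(x,k)=R(x+k,-k)=\int_0^1\big[H'(x+k)-H'(x+\tau k)\big]k\,d\tau,$$

and define $R_i,B_i$ from $H_i$ in the same way. Directly from the definitions,

$$T_{x+k}(w)+B(x,k)=H(x)+H'(x+k)(w-x).\tag{13}$$

**Lemma 3.** *Assume (12). Let $x,x+k\in\Omega$, $\rho(x)\le t$, $\|k\|\le a$ and $t+a<\alpha$. Then $H'(x)$ is invertible and, for $i=1,2$,*

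$$\|H'(x)^{-1}\|\le\frac1{\sigma(t)},\qquad\|H_i'(x+k)-H_i'(x)\|\le\int_t^{t+a}L_i(u)\,du,$$

$$\|H_1''(x)\|\le L_1(t),\qquad\|H_1''(x+k)-H_1''(x)\|\le L_1(t+a)-L_1(t),$$

$$\|R_i(x,k)\|\le\int_0^a(a-u)L_i(t+u)\,du,\qquad\|B_i(x,k)\|\le\int_0^auL_i(t+u)\,du.$$

*If also $\|w-x\|\le b$, then*

$$\|T_{x+k}(w)-T_x(w)\|\le Q(t,a,b).\tag{14}$$

*Proof.* The bounds for $H_1''$ follow from (12), because $L_1$ is nondecreasing and convex. Integration gives the bound for the increment of $H_1'$, and monotonicity of $L_2$ gives the one for $H_2'$. Thus $\|H'(x)-I\|\le1-\sigma(t)$, and Banach's lemma applies. A further integration gives the bounds for $R_i$ and $B_i$. Finally, (13) shows that

$$T_{x+k}(w)-T_x(w)=[H'(x+k)-H'(x)](w-x)-B(x,k),$$

which gives (14). □

By (13), method (4) can be written as

$$T_{x_n}(y_n)=0,\qquad T_{m_n}(x_{n+1})+B(x_n,m_n-x_n)=0.\tag{15}$$

So $x_{n+1}$ is a Newton step from $m_n$ with a correction. We compare it with the iteration that keeps only the part of the correction coming from $F_1$. Put $p_0=x_0$ and

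$$v_n=-\tfrac12H'(p_n)^{-1}H(p_n),\qquad q_n=p_n+v_n,\qquad T_{q_n}(p_{n+1})+B_1(p_n,v_n)=0.\tag{16}$$

**Lemma 4.** *Assume (12) and $\overline{S(x_0,r_1)}\subset\Omega$. Then (16) is well defined, and*

$$\rho(p_n)\le t_n,\quad\|H(p_n)\|\le g(t_n),\quad\|v_n\|\le a_n,\quad\|p_{n+1}-q_n\|\le t_{n+1}-\mu_n.$$

*The points $p_n$ converge to a solution $x^*$ of (1), and $\|p_n-x^*\|\le r_1-t_n$.*

*Proof.* The first two inequalities hold for $n=0$. Assume them for some $n$, and write $p,q,v$ for $p_n,q_n,v_n$. Lemma 3 gives $\|v\|\le a_n$ and $\rho(q)\le\mu_n$, so $p_{n+1}$ is defined.

Put $k=p_{n+1}-p-2v$. From (13), (16) and $H(p)=-2H'(p)v$ we get

$$\begin{aligned}H'(q)k&=-2[H'(q)-H'(p)]v+B_2(p,v)\\&=-2[H_1'(q)-H_1'(p)]v-[H_2'(q)-H_2'(p)]v-R_2(p,v).\end{aligned}$$

By Lemma 3, the norm of the last line is at most the right side of (7). Hence $\|k\|\le t_{n+1}-s_n$. This gives $\|p_{n+1}-q\|\le t_{n+1}-\mu_n$ and $\rho(p_{n+1})\le t_{n+1}$.

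Next, (16) gives $H(p_{n+1})=R(q,v+k)-R_1(q,-v)$. Pairing the second derivatives on the two sides of $q$, as in [11], we write this as

$$\begin{aligned}H(p_{n+1})={}&R_2(q,v+k)+\int_0^1\big[H_1'(q+v+\tau k)-H_1'(q)\big]k\,d\tau\\&+\int_0^1(1-\tau)\big[H_1''(q+\tau v)-H_1''(q-\tau v)\big]v^2\,d\tau.\end{aligned}$$

Since $\rho(q-\tau v)\le\mu_n-\tau a_n$, Lemma 3 bounds the three terms by

$$\int_{\mu_n}^{t_{n+1}}(t_{n+1}-u)L_2(u)\,du,\qquad\int_{s_n}^{t_{n+1}}\!\int_{\mu_n}^wL_1(u)\,du\,dw,$$

$$\int_0^{a_n}(a_n-u)\big[L_1(\mu_n+u)-L_1(\mu_n-u)\big]\,du.$$

By (8), these add up to $g(t_{n+1})$, which closes the induction. The last assertion follows from $\|p_{n+1}-p_n\|\le t_{n+1}-t_n$ and $g(t_n)\to0$. □

**Theorem 5.** *Let $X,Y$ be Banach spaces and let $F$ satisfy (12). Suppose that $\eta\le\beta$ is admissible and that $\overline{S(x_0,r)}\subset\Omega$. Then (4) is well defined, $x_n,m_n\in\overline{S(x_0,r)}$, and $x_n$ converges to a solution $x^*\in\overline{S(x_0,r_1)}$ of (1), with*

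$$\|x_n-x^*\|\le r_1-t_n+E_n.\tag{17}$$

*There is no other solution in $\Omega\cap S(x_0,\alpha)$.*

*Proof.* Since $r\ge r_1$, Lemma 4 applies. We prove by induction that $\|x_n-p_n\|\le E_n$, which implies (17). The case $n=0$ is clear. Assume the inequality for $n$, so that $\rho(x_n)\le t_n+E_n$ and $y_n$ is defined.

Put $w=p_n+2v_n$. Since $T_{p_n}(w)=0$,

$$H'(x_n)(y_n-w)=-[T_{x_n}(w)-T_{p_n}(w)].$$

Lemma 3 gives $\|y_n-w\|\le D_n$. With $l=m_n-x_n$, it follows that

$$\|m_n-q_n\|\le\varepsilon_n,\qquad\|l-v_n\|\le\varepsilon_n.$$

Thus $\rho(m_n)\le\mu_n+\varepsilon_n$, and $x_{n+1}$ is defined. Subtracting (16) from (15), we find

$$H'(m_n)(x_{n+1}-p_{n+1})=-[T_{m_n}(p_{n+1})-T_{q_n}(p_{n+1})]-[B(x_n,l)-B_1(p_n,v_n)].\tag{18}$$

By (14), the first bracket has norm at most $Q(\mu_n,\varepsilon_n,t_{n+1}-\mu_n)$.

To estimate the second bracket, observe that for $0\le\tau\le1$,

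$$\|(x_n+\tau l)-(p_n+\tau v_n)\|\le(1-\tau)E_n+\tau\varepsilon_n,\qquad\rho(x_n+\tau l)\le\lambda_n(\tau)<\alpha.$$

Applying Lemma 3 on increasingly fine partitions of the segment $[x_n+\tau l,m_n]$ gives

$$\|H_2'(m_n)-H_2'(x_n+\tau l)\|\le\|l\|\int_\tau^1L_2(\lambda_n(u))\,du.$$

Therefore

$$\|B_2(x_n,l)\|\le(a_n+\varepsilon_n)^2\int_0^1\tau L_2(\lambda_n(\tau))\,d\tau.$$

Also, $B_1(x,k)=\int_0^1\tau H_1''(x+\tau k)k^2\,d\tau$, and Lemma 3 gives

$$\begin{aligned}&\|H_1''(x_n+\tau l)l^2-H_1''(p_n+\tau v_n)v_n^2\|\\&\quad\le\big[L_1(\lambda_n(\tau))-L_1(t_n+\tau a_n)\big](a_n+\varepsilon_n)^2+L_1(t_n+\tau a_n)\big[(a_n+\varepsilon_n)^2-a_n^2\big].\end{aligned}$$

Hence the second bracket in (18) has norm at most $P_n$. Since $\|H'(m_n)^{-1}\|\le1/\sigma(\mu_n+\varepsilon_n)$, we conclude that $\|x_{n+1}-p_{n+1}\|\le E_{n+1}$.

For uniqueness, let $y^*\in\Omega\cap S(x_0,\alpha)$ be a solution, and put $A=\int_0^1H'(x^*+\tau(y^*-x^*))\,d\tau$. For $\tau>0$ the integrand is at distance less than $1$ from $I$. So $A$ is invertible, and $A(y^*-x^*)=0$ gives $y^*=x^*$. □

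By Lemma 2(i), the case $F_2=0$, $L_2=0$ gives [11, Theorem 5], with the same threshold, ball and error bound. The two corollaries below treat the opposite case $F_1=0$, $L_1=0$.

**Corollary 6.** *Let $X,Y$ be Banach spaces and let $F$ satisfy (3) with $K\eta\le0.495$. Then (4) is well defined and converges, with R-order at least two, to the unique solution of (1) in $\overline{S(x_0,2\eta)}$.*

*Proof.* After increasing $K$ and rescaling the norm, we may assume $K=1$ and $\eta=0.495$. Take $L=L_2=1$. Then $\alpha=1$, $r_1=0.9$, and

$$\sigma(t)=1-t,\qquad Q(t,e,b)=be+\frac{e^2}2,\qquad P_n=\frac{(a_n+\varepsilon_n)^2}2.$$

Three steps of (5) and (6) give the left half of Table 1. We have $d_3<0.045$, so (10) holds with $N=3$. Moreover, $r\le0.95<2\eta<\alpha$. Theorem 5 and Lemma 2(ii) apply. □

**Table 1.** The rational numbers defined by (5) and (6), rounded to four decimals. The left half is for Corollary 6 and the right half for Corollary 7.

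| $n$ | $t_n$ | $E_n$ | $\mu_n$ | $\varepsilon_n$ | $t_n$ | $E_n$ | $\mu_n$ | $\varepsilon_n$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0.2475 | 0 | 0 | 0 | 0.0850 | 0 |
| 1 | 0.6171 | 0.0407 | 0.7063 | 0.0322 | 0.2003 | 0.0107 | 0.2231 | 0.0081 |
| 2 | 0.8361 | 0.0461 | 0.8618 | 0.0376 | 0.2550 | 0.0108 | 0.2608 | 0.0085 |
| 3 | 0.8947 | 0.0393 | | | 0.2679 | 0.0079 | | |

**Corollary 7.** *Let $X,Y$ be Banach spaces, let $\gamma>0$, and let $F$ be twice Fréchet differentiable on $\Omega=S(x_0,(1-1/\sqrt2)/\gamma)$. Suppose that*

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\rho(x))^3}\quad(x\in\Omega),$$

*and that $\gamma\eta\le0.17$. Then (4) is well defined and converges, with R-order at least two, to the unique solution of (1) in $\Omega$.*

*Proof.* We may assume $\gamma=1$ and $\eta=0.17$. Condition (12) holds with $L(u)=L_2(u)=2(1-u)^{-3}$. Here

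$$g(t)=0.17-t+\frac{t^2}{1-t},\qquad\alpha=0.29289\ldots,\qquad r_1=\frac{1.17-\sqrt{0.0089}}4=0.26891\ldots,$$

$$Q(t,e,b)=b[\sigma(t)-\sigma(t+e)]+\frac{e^2}{(1-t)(1-t-e)^2},\qquad P_n=\frac{(a_n+\varepsilon_n)^2}{(1-t_n-E_n)(1-\mu_n-\varepsilon_n)^2}.$$

The right half of Table 1 gives $d_3<0.01<(\alpha-r_1)/2$. Thus (10) holds and $r<0.281<\alpha$. Theorem 5 and Lemma 2(ii) apply. □

These corollaries assert order two only. If in addition $F''$ exists and is Lipschitz near $x^*$, the classical third order is retained. Indeed, with $e=x_n-x^*$ we have $m_n=x^*+e/2+O(\|e\|^2)$, and so

$$F'(m_n)(x_{n+1}-x^*)=\int_0^1[F'(m_n)-F'(x^*+\tau e)]e\,d\tau=O(\|e\|^3).$$

We now close the gap between $0.495$ and $1/2$ when $X$ is a Hilbert space, which we may regard as real. The first step compares two tangent maps on the ball having their base points as a diameter. This device comes from the $C^{1,1}$ extension theory of Wells [12] and Le Gruyer [13].

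**Lemma 8.** *Let $X$ be a Hilbert space, $p,q\in X$, $c=(p+q)/2$ and $b=\|p-q\|$. Let $G$ have an $\ell$-Lipschitz derivative on $\{y:\|y-c\|\le b/2\}$, and put $T_x(y)=G(x)+G'(x)(y-x)$. Then, for every $y\in X$,*

$$\|T_q(y)-T_p(y)\|\le\ell b\max\{b/2,\ \|y-c\|\}.$$

*Proof.* If $\|y-c\|\le b/2$, compare both tangent maps with $G(y)$. The parallelogram law gives

$$\|T_q(y)-T_p(y)\|\le\frac\ell2\big(\|y-p\|^2+\|y-q\|^2\big)=\ell\Big(\|y-c\|^2+\frac{b^2}4\Big)\le\frac{\ell b^2}2.$$

Otherwise, apply this at the radial projection of $y$ onto the ball. The affine map $T_q-T_p$ is $\ell b$-Lipschitz, so its norm at $y$ is at most $\ell b^2/2+\ell b(\|y-c\|-b/2)=\ell b\|y-c\|$. □

**Lemma 9.** *Let $X$ be a Hilbert space, $\|u\|\le1$ and $0<\theta\le1$. Let $\omega:[0,1]\to X$ be integrable with $\|\omega\|\le1$, and put*

$$W=3u+2\theta\int_0^1\omega\,d\tau,\qquad J=\int_0^1\tau\omega\,d\tau.$$

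*If $z\in X$ satisfies*

$$9\|z+J\|\le\|W\|\max\{\|W\|/2,\ \|\theta z+W/2\|\},\tag{19}$$

*then $\|z\|\le2$.*

*Proof.* Note that $\|J\|\le1/2$. We first reduce to $\theta=1$. Put $W_1=3u+2\int_0^1\omega\,d\tau$, so that $W=\theta W_1+(1-\theta)3u$. If $\|W_1\|\le3$, then $\|W\|\le3$, and (19) gives $9(\|z\|-1/2)\le3(\|z\|+3/2)$, so $\|z\|\le3/2$. If $\|W_1\|>3$, convexity of the norm gives

$$\|W\|\le\|W_1\|,\qquad\|\theta z+W/2\|\le\max\{\|z+W_1/2\|,\ \|W_1\|/2\}.$$

Then (19) holds with $1$ and $W_1$ in place of $\theta$ and $W$.

Let $\theta=1$ from now on. Put $\lambda=\|W\|/9\le5/9$ and $\nu=\lambda^2$. If the maximum in (19) equals $\|W\|/2$, then $\|z\|\le1/2+25/18<2$. Otherwise $\|z+J\|\le\lambda\|z+W/2\|$. Apply the identity

$$\|x-\nu y\|^2-\nu\|x-y\|^2=(1-\nu)(\|x\|^2-\nu\|y\|^2)$$

to $x=z+J$ and $y=z+W/2$. Since $y-x=\frac32u+\int_0^1(1-\tau)\omega\,d\tau$ has norm at most $2$, we obtain

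$$\|(1-\nu)z-Z\|\le2\lambda,\qquad\text{where }Z=\frac\nu2W-J=\frac{3\nu}2u+\int_0^1(\nu-\tau)\omega\,d\tau.$$

It therefore suffices to prove that $\|Z\|\le M$, where $M=2-2\lambda-2\lambda^2>0$.

If $\nu\le1/5$, the triangle inequality gives $\|Z\|\le\frac12+\frac\nu2+\nu^2\le0.64$, while $M>0.7$.

Let $1/5<\nu\le25/81$. Put

$$v=\frac W{\|W\|},\qquad A=1-\langle u,v\rangle,\qquad C=\int_0^1(1-\langle\omega,v\rangle)\,d\tau.$$

Then

$$3A+2C=5-9\lambda,\qquad\|u-v\|^2\le2A,\qquad\int_0^1\|\omega-v\|^2\,d\tau\le2C.$$

Write $Z=\zeta v+V$, where

$$\zeta=\frac{5\nu-1}2>0,\qquad V=\frac{3\nu}2(u-v)+\int_0^1(\nu-\tau)(\omega-v)\,d\tau.$$

We have $\langle V,v\rangle\le(1-\nu)C$. The Cauchy-Schwarz inequality and $(a+b)^2\le\frac52a^2+\frac53b^2$ give

$$\|V\|^2\le\frac{45}4\nu^2A+\frac{10}3\Big(\nu^2-\nu+\frac13\Big)C.$$

Since $\nu\le25/81$, it follows that

$$\|Z\|^2-\zeta^2\le\frac{45}4\nu^2A+\Big(\frac19+\frac83\nu-\frac53\nu^2\Big)C\le\frac65A+\frac45C=\frac25(5-9\lambda).$$

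On the other hand, since $\lambda\le5/9$,

$$M^2-\zeta^2=\frac{(1-\lambda^2)(3-\lambda)}4(5-9\lambda)\ge\frac{308}{729}(5-9\lambda)\ge\frac25(5-9\lambda).$$

Hence $\|Z\|\le M$. □

**Theorem 10.** *Let $X$ be a Hilbert space and $Y$ a Banach space, and let $F$ satisfy (3) with $h=K\eta\le1/2$. Then (4) is well defined, remains in $\overline{S(x_0,2\eta)}$, and converges to the unique solution $x^*$ of (1) in that ball. Moreover,*

$$\|x_n-x^*\|\le\frac{2\eta}{3^n}(2h)^{2^n-1}.\tag{20}$$

*The constant $1/2$ cannot be increased, and (20) is attained when $h=1/2$.*

*Proof.* Put $\eta_n=3^{-n}(2h)^{2^n-1}\eta$. We show by induction that $F'(x_n)$ is invertible, that $F'(x_n)^{-1}F'$ is $3^nK$-Lipschitz on $\Omega$, and that

$$\|F'(x_n)^{-1}F(x_n)\|\le\eta_n,\qquad\overline{S(x_n,2\eta_n)}\subset\overline{S(x_0,2\eta)}.$$

For $n=0$ this is (3). Assume it for $n$, and put $\theta=2\cdot3^nK\eta_n=(2h)^{2^n}\le1$. For this step, rescale the norm so that $\eta_n=6$. The Lipschitz constant of $F'(x_n)^{-1}F'$ becomes $\theta/12$, and $\eta_{n+1}$ becomes $2\theta$.

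Write $y_n-x_n=6u$, so that $\|u\|\le1$ and $m_n=x_n+3u$. By Banach's lemma, $F'(m_n)$ is invertible and $\|F'(m_n)^{-1}F'(x_n)\|\le4/3$. Thus $G=F'(m_n)^{-1}F$ has a $(\theta/9)$-Lipschitz derivative, and $G'(m_n)=I$.

The curve $\tau\mapsto G'(x_n+3\tau u)u$ is $(\theta/3)$-Lipschitz with values in a Hilbert space, so it is the integral of its derivative. Hence, for some $\omega$ with $\|\omega\|\le1$,

$$G'(x_n+3\tau u)u=u+\frac\theta3\int_\tau^1\omega(s)\,ds.$$

Define $W$ and $J$ as in Lemma 9. Then

$$x_{n+1}-x_n=-G(x_n)=6G'(x_n)u=3u+W,$$

$$G(m_n)=G(x_n)+3\int_0^1G'(x_n+3\tau u)u\,d\tau=-W+\theta J.$$

In particular, $x_{n+1}-m_n=W$ and $\|x_{n+1}-x_n\|\le8$. By Banach's lemma, $F'(x_{n+1})$ is invertible and $\|F'(x_{n+1})^{-1}F'(x_n)\|\le3$. This gives the Lipschitz bound for $n+1$.

Write the Newton step at $x_{n+1}$ as $\theta z$. At the point $x_{n+1}+\theta z$, the tangent map of $G$ based at $x_{n+1}$ vanishes, and the one based at $m_n$ equals $\theta(z+J)$. The ball with diameter $[m_n,x_{n+1}]$ lies in $\overline{S(x_n,8)}\subset\Omega$. Lemma 8 with $\ell=\theta/9$ therefore gives (19), and Lemma 9 gives $\|\theta z\|\le2\theta=\eta_{n+1}$. Finally, $8+4\theta\le12$ shows that

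$$\overline{S(x_{n+1},2\eta_{n+1})}\subset\overline{S(x_n,2\eta_n)}.$$

This closes the induction.

The nested balls shrink to a point $x^*$, which satisfies (20). Since $F'$ is bounded on the initial ball and $F(x_n)=-F'(x_n)(y_n-x_n)\to0$, we have $F(x^*)=0$. The open segment between two distinct points of $\overline{S(x_0,2\eta)}$ lies in $S(x_0,1/K)$, so uniqueness follows as in Theorem 5.

For sharpness, take $F(x)=Kx^2/2-x+\eta$ on $\mathbb R$ and $x_0=0$. There is no zero if $h>1/2$. If $h=1/2$, then $x^*=2\eta$ and $x_n=2\eta(1-3^{-n})$. □

## 3. Numerical Examples

The first two examples lie outside the scope of [11]. The third shows that Theorem 10 does not extend to all Banach spaces.

*Example 1.* Let $k(s,t)=\min\{s,t\}(1-\max\{s,t\})$, let $c\ne0$, and let $0\ne f\in C[0,1]$. On the real space $C[0,1]$, consider

$$F(x)(s)=x(s)-f(s)-c\int_0^1k(s,t)\,|x(t)|\,x(t)\,dt.$$

For $x_0=0$ we have $F'(0)=I$ and $\eta=\|f\|$. Since $\max_s\int_0^1k(s,t)\,dt=1/8$, condition (3) holds with $K=|c|/4$. Corollary 6 gives convergence whenever $|c|\,\|f\|\le1.98$. Here $F''(0)$ does not exist, because $F'(x)-I$ is even, positively homogeneous and not identically zero.

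*Example 2.* On Euclidean $\mathbb R^k$, with indices taken modulo $k$, let

$$F(\xi)=\big(\xi_i-b_i-10^{-4}(1-\cos100\xi_{i+1})\big)_{i=1}^k,\qquad x_0=0.$$

Then $F'(0)=I$, $K=1$ and $\eta=\|b\|$. Theorem 10 applies whenever $0<\|b\|\le0.5$.

Although $F$ is entire, no majorant function satisfies the hypotheses of [11, Theorem 5] in this norm when $\|b\|\ge0.16$. Such a function would have $\alpha\ge r_1>0.16$. Evaluating $F'''$ at $(u_0,0,\dots,0)$, where $u_0=\pi/200$, forces $L'(u)\ge100$ for $u\ge u_0$. Then $1=\int_0^\alpha L(u)\,du\ge50(\alpha-u_0)^2$, so $\alpha<0.158$, a contradiction.

*Example 3.* We construct a map on $\mathbb R^{63}$, with the $\ell^1$ norm, that satisfies (3) with $K=1$ and $\eta<1/2$, but for which (4) meets a singular derivative before reaching a solution.

Denote the coordinates by $\xi_1,\dots,\xi_{61},v,w$. Put $S_i=\xi_1+\dots+\xi_i$, $S_0=0$ and $S=S_{61}$. Let

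$$\kappa=\frac{21}{191},\qquad\sigma_i=\kappa^{i-1},\qquad c_1=0,\qquad c_{i+1}=\frac{405}{1528}\sigma_i.$$

With $t_+=\max\{t,0\}$, define for $1\le i\le60$

$$\varphi_i=\tfrac12\big(\xi_i-c_i-\tfrac14\sigma_i\big)_+^2,\qquad\chi_i=\tfrac12\big(\xi_i-c_i-\tfrac58\sigma_i\big)_+^2,$$

and set $\varphi_0=\eta$ and $\chi_0=\varphi_{61}=0$. For a parameter $\vartheta\in[0,1]$, let $F$ have the components

$$\begin{aligned}f_i&=\xi_i\big(1-S_{i-1}-\tfrac12\xi_i\big)+\varphi_i-\varphi_{i-1}+\chi_{i-1}\qquad(1\le i\le61),\\ f_v&=(1-S)v+\vartheta\sum_{i=1}^{60}\chi_i,\qquad f_w=(1-S-v)w.\end{aligned}$$

Take $x_0=0$. Then $F'(0)=I$ and $\|F(0)\|_1=\eta$.

The derivative $F'$ is continuous and piecewise affine. Each second partial derivative of $F$, where it exists, is zero, the negative of a coordinate vector, or $\vartheta e_v$. For instance, $\partial^2F/\partial\xi_i^2$ takes the successive values $-e_i$, $-e_{i+1}$, $\vartheta e_v$ when $i\le60$. Every column of $F'$ is therefore $1$-Lipschitz in the $\ell^1$ norm, so $K=1$.

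The Jacobian is lower triangular, and $w$ remains zero as long as (4) is defined. We study the iteration for the $(\xi,v)$-subsystem, first with $\eta=1/2$. We claim that at $x_{2i-2}$, for $1\le i\le61$,

$$\begin{gathered}\xi_j=c_j+\tfrac58\sigma_j\ \text{ and }\ f_j=0\quad(j<i),\qquad\xi_j=0\quad(j>i),\\ \xi_i=c_i,\qquad1-S=\sigma_i,\qquad f_i=-\sigma_i^2/2.\end{gathered}\tag{21}$$

This holds for $i=1$. Assume it for some $i\le60$. By triangularity, only $\xi_i,\xi_{i+1},v$ change as long as $\xi_{i+1}\le c_{i+1}$. Substitute $\xi_i=c_i+\sigma_ip$, $\xi_{i+1}=\sigma_iq$ and $v=\sigma_iz$. After division by $\sigma_i^2$, the components $f_i,f_{i+1},f_v$ become

$$\begin{gathered}-\tfrac12(1-p)^2+\tfrac12(p-\tfrac14)_+^2,\\ (1-p)q-\tfrac12q^2-\tfrac12(p-\tfrac14)_+^2+\tfrac12(p-\tfrac58)_+^2,\\ (1-p-q)z+\tfrac\vartheta2(p-\tfrac58)_+^2.\end{gathered}$$

Table 2 lists two steps of (4) for this system, starting from $(0,0,z_i)$.

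**Table 2.** Exact iterates in Example 3.

| Point | $p$ | $q$ | $z$ |
|---|---|---|---|
| $x_{2i-2}$ | $0$ | $0$ | $z_i$ |
| $m_{2i-2}$ | $1/4$ | $0$ | $3z_i/4$ |
| $x_{2i-1}$ | $2/3$ | $0$ | $z_i/3$ |
| $m_{2i-1}$ | $31/48$ | $27/256$ | $(193z_i+\vartheta)/768$ |
| $x_{2i}$ | $5/8$ | $405/1528$ | $(12289z_i+128\vartheta)/109443$ |

At all these points $\xi_{i+1}\le c_{i+1}$, and the Jacobian of the subsystem has a positive diagonal. In the last row, $1-p-q=\kappa$, and the first two components equal $0$ and $-\kappa^2/2$. This proves (21) for $i+1$. Dividing the last entry by $\kappa$ gives

$$z_{i+1}+\frac\vartheta2=\frac{12289}{12033}\Big(z_i+\frac\vartheta2\Big),\qquad z_1=0.$$

Since $(12289/12033)^{60}>1.02^{60}>3$, we have $z_{61}>1$ when $\vartheta=1$. In other words, $v>1-S>0$ at $x_{120}$.

These finitely many iterates depend continuously on $\eta$. Fix $\eta<1/2$ so close to $1/2$ that they remain defined, that $(f_1,\dots,f_{61})$ vanishes at none of them, and that $v>1-S>0$ still holds at $x_{120}$ for $\vartheta=1$. The $\xi$-iterates do not depend on $\vartheta$, and the $v$-iterates are proportional to $\vartheta$. We can therefore choose $\vartheta\in(0,1)$ so that $v=1-S$ at $x_{120}$.

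For this choice, either (4) has already met a singular derivative, or the last row of $F'(x_{120})$ is zero. In both cases the method breaks down before reaching a solution, although $h<1/2$.
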